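\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\large SHARP EFFICIENCY BOUNDS FOR INTEGRATED GOODNESS-OF-FIT TESTS AND THE BEST ORDER OF INTEGRATION UNDER SKEW ALTERNATIVES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Durio and Nikitin (2016) found the local Bahadur efficiencies of four once-integrated goodness-of-fit tests under skew alternatives. We treat every order of integration and every symmetric null density. For log-concave densities we give sharp efficiency bounds, prove that the once-integrated Kolmogorov test is best among the tests of all orders, and establish the decrease of efficiency with the order, previously observed only numerically. We also find all cases of local optimality.

\medskip\noindent
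{\it Keywords:} integrated empirical process, Bahadur efficiency, skew alternative, tail ordering. {\it MSC:} 62G10, 62G20, 62G30.
\end{abstract}

\section{Introduction}

The classical distribution-free tests of fit measure the size of the empirical process. Henze and Nikitin \cite{HN00,HN02} obtained new tests by integrating this process first, and Lachal \cite{Lachal} considered $p$-fold integration. These papers study efficiency under location alternatives. Limit theory for other versions of repeated integration is developed in \cite{ABL} and \cite{HK}.

A standard model of asymmetry, which goes back to Azzalini \cite{Azz}, is the generalized skew density
\begin{equation}\label{alt}
2f(x)G(\theta x),\qquad x\in\mathbb R,\quad\theta\ge0,
\end{equation}
where $f$ is a symmetric density and $G$ a symmetric distribution function. Continuing their work \cite{DN03} on classical tests, Durio and Nikitin \cite{DN16} derived the local Bahadur efficiencies of the once-integrated Kolmogorov, Chapman--Moses, Cram\'er--von Mises and Watson tests under (\ref{alt}). They assumed finite variance and three regularity conditions, and found high values for five particular densities. They also showed that the first test is locally optimal for the uniform law and the last for the arcsine law.

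This leaves three questions. Are the efficiencies high for a whole class of densities? Does further integration help? When is the integrated Cram\'er--von Mises test locally optimal? On the second, \cite{DN16} reports Lachal's numerical finding that efficiency decreases with the order in the location case, and considers a theoretical calculation hardly possible. The third is reduced there to an unsolved equation.

We answer all three. Theorem \ref{t1} extends the efficiency formula of \cite{DN16} to all orders and removes the assumptions on $f$ other than symmetry. Theorem \ref{t2} gives the exact minimum and maximum of each of the four efficiencies over symmetric log-concave densities; for the integrated Kolmogorov test the minimum is $27/32$. Our main result, Theorem \ref{t3}, compares different orders and shows that on this class no test of the four types, of any order, beats the once-integrated Kolmogorov test. Theorem \ref{t4} lists all locally optimal cases. In particular, the integrated Cram\'er--von Mises test is never locally optimal, and its largest efficiency is about $0.970$.

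Comparing efficiencies by tail orderings and single-crossing arguments is a classical idea; see van Zwet \cite{Zwet} and especially Loh \cite{Loh}, who also treats approximate Bahadur efficiencies of Kolmogorov-type tests. We apply it to quadratic statistics and to ratios of efficiencies at consecutive orders. It then suffices to estimate the relevant eigenvalues, without computing them.

Section 2 defines the tests and Section 3 derives their efficiencies. Section 4 contains the bounds, comparisons and examples, and Section 5 deals with local optimality.

\section{Tests based on the repeatedly integrated empirical process}

Let $X_1,\dots,X_n$ be a sample from (\ref{alt}), with $f$ known. We test $H_0:\theta=0$ against $H_1:\theta>0$. Let $F$ be the distribution function of $f$, let $E_n$ be the empirical distribution function of $F(X_1),\dots,F(X_n)$, and put $\alpha_n(u)=\sqrt n(E_n(u)-u)$.

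For functions on $[0,1]$ we write $\int y=\int_0^1y(t)\,dt$, use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2$, and set
$$
Jy(t)=\int_0^ty(u)\,du,\qquad V(y)=\|y\|^2-\Big(\int y\Big)^2 .
$$
The statistics of order $p=0,1,2,\dots$ are
$$
D_p=\sup|J^p\alpha_n|,\qquad \omega_p^1=\Big|\int J^p\alpha_n\Big|,\qquad
\omega_p^2=\|J^p\alpha_n\|^2,\qquad U_p^2=V(J^p\alpha_n).
$$
The index $n$ is suppressed, and large values are significant. Order $0$ gives the classical tests. Order $1$ gives the tests $\bar D_n,\bar\omega^1_n,\bar\omega_n^2,\bar U_n^2$ of \cite{DN16}, the second in two-sided form.

Each of these tests is equivalent to one based on
\begin{equation}\label{stat}
T_n=n^{-1/2}N(J^p\alpha_n),\qquad N(y)=\sup_{w\in W}\Big|\int y\,dw\Big|,
\end{equation}
where $W$ is a set of signed measures on $[0,1]$ of total variation at most one. All $L^r$ norms are also of this form. Define
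$$
s_p(N)=\sup\Big\{N(J^{p+1}h):\ \int h=0,\ \|h\|\le1\Big\}.
$$
We exclude the trivial case $s_p(N)=0$. Let
$$
\phi_{p,t}(u)=\frac{(t-u)^p}{p!}{\bf1}\{u\le t\}-\frac{t^{p+1}}{(p+1)!}.
$$
These functions have integral zero, are bounded by $1$, and satisfy $J^{p+1}h(t)=\langle\phi_{p,t},h\rangle$ when $\int h=0$. Moreover $\int_0^1\phi_{p,t}\,dt=\phi_{p+1,1}$ and
$$
(p!)^2\|\phi_{p,t}\|^2=\frac{t^{2p+1}}{2p+1}-\frac{t^{2p+2}}{(p+1)^2},
$$
which increases in $t\in[0,1]$ if $p\ge1$. Put
\begin{equation}\label{tau}
\begin{gathered}
\tau_p^2=\|\phi_{p,1}\|^2=\frac{p^2}{((p+1)!)^2(2p+1)},\\
\Sigma_p=\int_0^1\|\phi_{p,t}\|^2dt=\frac{2p^2+p+1}{2((p+1)!)^2(2p+1)(2p+3)}.
\end{gathered}
\end{equation}
Then $s_p=\tau_p$ for $D_p$ with $p\ge1$, and $s_p=\tau_{p+1}$ for $\omega^1_p$ with $p\ge0$. For $D_0$, $\omega_0^2$, $U_0^2$, $\omega_1^2$, $U_1^2$ the known values of $s_p^{-2}$ are respectively
$$
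4,\qquad\pi^2,\qquad4\pi^2,\qquad\kappa^4=31.2852\ldots,\qquad\pi^4,
$$
where $\kappa$ is the least positive root of $\tan\kappa+\tanh\kappa=0$; see \cite{Nik,HN00,HN02}.

\section{Bahadur local efficiency: general formulas}

Throughout, $f$ is any density symmetric about zero, with variance $\sigma^2\le\infty$. The distribution function $G$ satisfies $G(x)+G(-x)=1$ and has a derivative $g_0\in(0,\infty)$ at zero.

Let $\psi=-F^{-1}$. After a change on a countable set, $\psi$ is nonincreasing, positive on $(0,\frac12)$ and {\it antisymmetric}: $\psi(1-u)=-\psi(u)$. Also $\|\psi\|=\sigma$. If $\sigma<\infty$, put
$$
y_p=J^{p+1}\psi,\qquad \mu_m={\mathbb E}_{H_0}\max(X_1,\dots,X_m).
$$
Then
\begin{equation}\label{M}
y_p(t)=\frac{t^{p+1}}{(p+1)!}M_p(t),\qquad M_p(t)=(p+1)\int_0^1(1-v)^p\psi(tv)\,dv.
\end{equation}
The function $M_p$ is nonincreasing and $M_p(1)=\mu_{p+1}$. The function $y_0$ is positive on $(0,1)$ and symmetric about $\frac12$. Hence $y_p$ is increasing for $p\ge1$ and convex for $p\ge2$.

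We recall Bahadur's theorem \cite{Bah,Nik}. Suppose that $T_n\to b(\theta)$ almost surely under the alternative, and that $n^{-1}\ln{\mathbb P}_{H_0}(T_n\ge\varepsilon)\to-I(\varepsilon)$ on a neighbourhood of $b(\theta)$ where $I$ is continuous. Then the exact slope is $2I(b(\theta))$. The local efficiency is $e(T)=\lim_{\theta\to0+}I(b(\theta))/K(\theta)$, where $K(\theta)$ is the Kullback--Leibler information of (\ref{alt}) relative to $f$. We write $e(T,f)$ when $f$ varies.

\begin{theorem}\label{t1}
For every $p\ge0$, the statistic (\ref{stat}) has an exact slope for all small $\theta>0$, and
\begin{equation}\label{eff}
e(T)=\frac{N(y_p)^2}{s_p(N)^2\sigma^2}\quad\text{if }\sigma<\infty,\qquad e(T)=0\quad\text{if }\sigma=\infty.
\end{equation}
In particular, if $\sigma<\infty$ and $p\ge1$,
\begin{equation}\label{max}
e(D_p)=e(\omega^1_{p-1})=\frac{2p+1}{p^2}\,\frac{\mu_{p+1}^2}{\sigma^2}.
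\end{equation}
\end{theorem}

\begin{proof}
The large deviation step is of a familiar kind (compare \cite{Nik,HN00,Lachal}); we include it for completeness. Let $\Phi$ consist of the functions $\pm\int\phi_{p,t}\,dw(t)$, $w\in W$. Then $s:=s_p(N)=\sup_\Phi\|\phi\|$, and $T_n$ is the value of $T(P)=\sup_\Phi\int\phi\,dP$ at the empirical measure of the $F(X_i)$. Write $K(P)$ for the information of $P$ relative to the uniform law, and set
$$
I_\phi(\varepsilon)=\inf\Big\{K(P):\int\phi\,dP\ge\varepsilon\Big\},\qquad I=\inf_{\phi\in\Phi}I_\phi .
$$
We have
$$
I_\phi(\varepsilon)\ge\frac{\varepsilon^2}{2\|\phi\|^2+\varepsilon},\qquad
I_\phi(\varepsilon)\le\frac{\varepsilon^2}{2\|\phi\|^2}\Big(1+\frac{\varepsilon}{\|\phi\|^2}\Big)\quad\text{if }0<\varepsilon\le\|\phi\|^2 .
$$
The first is Bernstein's bound, obtained from $I_\phi(\varepsilon)\ge\lambda\varepsilon-\|\phi\|^2(e^\lambda-1-\lambda)$, $\lambda>0$. For the second, use the density $1+\varepsilon\phi/\|\phi\|^2$ and the inequality $(1+x)\ln(1+x)\le x+(x^2+|x|^3)/2$ for $|x|\le1$.

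Thus $I(\varepsilon)\sim\varepsilon^2/(2s^2)$ as $\varepsilon\to0$, and for small $\varepsilon$ the infimum may be restricted to $\|\phi\|^2\ge s^2/2$. These $I_\phi$ are convex, nondecreasing and at most $1$ on $[0,s^2/2]$, hence uniformly Lipschitz on $[0,s^2/4]$. So $I$ is continuous near zero.

The functional $T$ is continuous for uniform convergence of distribution functions, hence in the topology of setwise convergence. Sanov's theorem in that topology \cite{GOR} places all limit points of $-n^{-1}\ln{\mathbb P}_{H_0}(T_n\ge\varepsilon)$ between $\inf_{T\ge\varepsilon}K$ and $\inf_{T>\varepsilon}K$. Both numbers lie in $[I(\varepsilon-),I(\varepsilon+)]$, so the limit is $I(\varepsilon)$ for small $\varepsilon$.

Under (\ref{alt}), $F(X_1)$ has density $1-h_\theta$, where $h_\theta=2G(\theta\psi)-1$. The Glivenko--Cantelli theorem gives $b(\theta)=N(J^{p+1}h_\theta)\le\int|h_\theta|$, which tends to $0$. The slope is therefore $2I(b(\theta))$ for small $\theta$. (If $b(\theta)=0$, it is at most $2I(\varepsilon)$ for all small $\varepsilon$, hence zero.) Since $h_\theta$ is antisymmetric,
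$$
K(\theta)=\sum_{j\ge1}\frac{\int h_\theta^{2j}}{2j(2j-1)},\qquad\text{so}\qquad 0\le K(\theta)-\tfrac12\|h_\theta\|^2\le\int h_\theta^4 .
$$
Moreover $|h_\theta|\le\min(1,C\theta|\psi|)$ for some $C$, and $h_\theta/\theta\to2g_0\psi$ pointwise.

If $\sigma<\infty$, dominated convergence gives $b(\theta)/\theta\to2g_0N(y_p)$ and $K(\theta)/\theta^2\to2g_0^2\sigma^2$, as required. If $\sigma=\infty$, Fatou's lemma gives $\|h_\theta\|/\theta\to\infty$. For every $R$,
$$
b(\theta)\le C\theta R+\|h_\theta\|\,{\mathbb P}_{H_0}(|X_1|>R)^{1/2}.
$$
Hence $b(\theta)^2=o(K(\theta))$. Finally, (\ref{max}) follows from (\ref{tau}) and (\ref{M}).
\end{proof}

For $p=1$ and finite variance we recover the efficiencies of \cite{DN16}. The inequality $e(D_p)\le1$ is the bound for expected maxima due to Gumbel and to Hartley and David \cite{HD}. The efficiencies depend neither on $G$ nor on the scale of $f$. From now on $\sigma<\infty$.

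\section{Bahadur local efficiency: bounds, examples and discussion}

We write $f\prec\tilde f$ if $\psi/\tilde\psi$ is nondecreasing on $(0,\frac12)$. This is the star ordering of the absolute values, and it says that $\tilde f$ has heavier tails. If $f$ is unimodal, then $\psi$ is convex on $(0,\frac12]$ and vanishes at $\frac12$, so the uniform density precedes $f$.

Let $\mathcal F$ be the class of symmetric densities that precede the Laplace density $\frac12e^{-|x|}$. Equivalently, $-x^{-1}\ln{\mathbb P}_{H_0}(|X_1|>x)$ is nondecreasing for $x>0$. This holds whenever $|X_1|$ has increasing hazard rate. So $\mathcal F$ contains all symmetric log-concave densities, and also the arcsine density.

We shall use the single-crossing inequality. If $v,\tilde v$ are positive on an interval and have equal integrals over it, and both $v/\tilde v$ and $\rho$ are nondecreasing, then over that interval
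\begin{equation}\label{cross}
\int\rho\,(v-\tilde v)\ge0 .
\end{equation}
Indeed, $(\rho-\rho_0)(v-\tilde v)\ge0$ for a suitable constant $\rho_0$.

\subsection{One integration}

\begin{theorem}\label{t2}
Let $T$ be one of $D_1,\omega_1^1,\omega_1^2,U_1^2$. If $f$ is unimodal and $f\prec\tilde f$, then $e(T,f)\ge e(T,\tilde f)$, with equality only if the densities agree up to scale. For every symmetric log-concave density,
\begin{align*}
0.844\approx\frac{27}{32}&\le e(D_1)\le1,&
0.791\approx\frac{405}{512}&\le e(\omega_1^1)\le\frac{15}{16},\\
0.795\approx\frac{4879\kappa^4}{192000}&\le e(\omega_1^2)\le\frac{13\kappa^4}{420},&
0.763\approx\frac{47\pi^4}{6000}&\le e(U_1^2)\le\frac{17\pi^4}{1680}.
\end{align*}
In this class the lower bounds are attained exactly by Laplace laws and the upper bounds exactly by uniform laws.
\end{theorem}

\begin{proof}
On antisymmetric functions define $Ah=J^2h(\frac12)-J^2h$. This operator is symmetric, since it multiplies $\cos\pi ju$, $j$ odd, by $(\pi j)^{-2}$. If $h>0$ on $(0,\frac12)$, then $Ah$ is positive and concave there and vanishes at $\frac12$. With $\ell(u)=\frac12-u$,
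$$
y_1(1)=\langle\ell,\psi\rangle=2\int y_1,\qquad V(y_1)=\|A\psi\|^2 .
$$
Therefore $\sigma^2e(T)=\langle B\psi,\psi\rangle$, where $Bh=\beta_1A^2h+\beta_2\langle\ell,h\rangle\ell$. The constants $\beta_1,\beta_2\ge0$ depend only on $T$ and are not both zero.

Scale both variances to $1$, and put $S=\psi+\tilde\psi$ and $r=\psi/\tilde\psi$. On $(0,\frac12)$ the function $BS$ is positive and concave, and it vanishes at $\frac12$. So $BS/\ell$ is nondecreasing. By unimodality $\ell/\psi$ is nondecreasing too. Hence so is
$$
\rho=\frac{BS}{S}=\frac{BS}{\psi}\cdot\frac r{1+r},
$$
and (\ref{cross}) gives
$$
e(T,f)-e(T,\tilde f)=\langle BS,\psi-\tilde\psi\rangle=2\int_0^{1/2}\rho\,(\psi^2-\tilde\psi^2)\,du\ge0 .
$$
Unless $r=1$ almost everywhere, both $\{r<1\}$ and $\{r>1\}$ have positive measure. Every value of $\rho$ on the first set is smaller than every value on the second, so the inequality is then strict.

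It remains to evaluate the two extremes. For the uniform law on $[-1,1]$ we have $\sigma^2=\frac13$ and $y_1=t^2/2-t^3/3$, so $y_1(1)=\frac16$ and $V(y_1)=\frac{17}{5040}$. For the Laplace law, $\sigma^2=2$ and $y_1=\frac12t^2(\frac32-\ln2t)$ on $[0,\frac12]$. So $y_1(1)=\frac38$ and
$$
V(y_1)=\frac1{256}\int_0^1(3-3x^2+2x^2\ln x)^2dx=\frac{47}{3000}.\qedhere
$$
\end{proof}

\subsection{Repeated integration}

\begin{theorem}\label{t3}
{\rm(a)} For every $f\in\mathcal F$,
\begin{align}
&e(D_p)>e(\omega_p^2)>e(\omega_p^1)=e(D_{p+1}),&&p\ge1,\label{chain}\\
&e(U_p^2)>e(U_{p+1}^2),&&p\ge2.\label{chainU}
\end{align}
{\rm(b)} If $f$ is log-concave, then $e(D_1)=e(\omega_0^1)$ is strictly larger than the efficiency of every other test among $D_p,\omega_p^1,\omega_p^2,U_p^2$, $p\ge0$.

\noindent{\rm(c)} For every symmetric $f$ with finite variance, each of the four efficiencies is equivalent to $2\mu_{p+1}^2/(p\sigma^2)$ as $p\to\infty$, and tends to zero.
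\end{theorem}

The proof uses two lemmas. The first reduces (a) to the Laplace law, and the second settles that case. For $p\ge1$ put $Y_p=y_p/y_p(1)$. Note that $Y_1(t)+Y_1(1-t)=1$.

\begin{lemma}\label{l1}
Let $f\prec\tilde f$. Then $y_p/\tilde y_p$ is nondecreasing on $(0,\frac12]$ for all $p\ge0$, and on $(0,1]$ for $p\ge2$. For $p\ge2$,
\begin{equation}\label{comp}
Y_p\le\tilde Y_p,\qquad
\frac{\int y_p}{\|y_p\|}\le\frac{\int\tilde y_p}{\|\tilde y_p\|},\qquad
\frac{V(y_{p+1})}{V(y_p)}\le\frac{V(\tilde y_{p+1})}{V(\tilde y_p)} .
\end{equation}
\end{lemma}

\begin{proof}
If a ratio of positive functions is nondecreasing, so is the ratio of their integrals from zero. This proves the assertion on $(0,\frac12]$ and reduces the assertion on $(0,1]$ to $p=2$. There we use a total positivity argument, in the sense of \cite{Kar}. For $0<x\le\frac12$, antisymmetry gives
$$
y_2(\tfrac12+x)=\int_0^{1/2}L(x,v)\psi(\tfrac12-v)\,dv,\qquad
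L(x,v)=\begin{cases}2xv,&v\le x,\\ (x+v)^2/2,&v\ge x.\end{cases}
$$
Let $x_1<x_2$. On the three intervals cut out by $x_1$ and $x_2$, the continuous function $L(x_2,v)/L(x_1,v)$ equals
$$
\frac{x_2}{x_1},\qquad\frac{4x_2v}{(x_1+v)^2},\qquad\frac{(x_2+v)^2}{(x_1+v)^2},
$$
so it is nonincreasing in $v$. Now $(y_2/\tilde y_2)(\frac12+x)$ is the mean of the nonincreasing function $(\psi/\tilde\psi)(\frac12-v)$ under the density proportional to $L(x,v)\tilde\psi(\frac12-v)$. By (\ref{cross}) this mean is nondecreasing in $x$.

The first inequality in (\ref{comp}) is now immediate. For the second, scale so that $\int y_p=\int\tilde y_p$ and apply (\ref{cross}) with $\rho=y_p+\tilde y_p$.

For the third, scale so that $\|y_p\|=\|\tilde y_p\|$. The second inequality then gives $V(y_p)\ge V(\tilde y_p)$. We have $V(Jy)=\langle\Gamma y,y\rangle$, where $\Gamma$ is the operator with kernel $\min(u,t)-ut$. The function $S=y_p+\tilde y_p$ is convex, $\Gamma S$ is concave, and both are nonnegative and vanish at $0$. So $\Gamma S/S$ is nonincreasing, and by (\ref{cross})
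$$
V(y_{p+1})-V(\tilde y_{p+1})=\int\frac{\Gamma S}{S}\,(y_p^2-\tilde y_p^2)\le0.\qedhere
$$
\end{proof}

\begin{lemma}\label{l2}
For the Laplace law and every $p\ge2$, both $e(\omega_p^2)$ and $e(U_p^2)$ lie strictly between $e(D_{p+1})$ and $e(D_p)$.
\end{lemma}

\begin{proof}
{\it Step 1: bounds for $s_p$.} Put $Y=Y_p$ and $Z=Z_p=J^{p+1}\phi_{p,1}/\tau_p^2$. Taking $h=\phi_{p,1}/\tau_p$ in the definition of $s_p$ gives a lower bound. The Cauchy--Schwarz inequality at each $t$ gives an upper bound. Thus
\begin{equation}\label{sp}
\tau_p^2\|Z\|^2\le s_p^2\le\Sigma_p\ \text{ for }\omega_p^2,\qquad
\tau_p^2V(Z)\le s_p^2\le\Sigma_p-\tau_{p+1}^2\ \text{ for }U_p^2 .
\end{equation}
By (\ref{eff}) it suffices to prove
\begin{equation}\label{goal}
\|Y\|<\|Z\|,\qquad V(Y)<V(Z),\qquad \frac{\|Y\|^2}{(\int Y)^2}>\frac{\Sigma_p}{\tau_{p+1}^2}.
\end{equation}
The last inequality serves both tests, since we may subtract $1$ from each side.

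\smallskip
{\it Step 2: the functions $Z$ and $Y$.} Set
$$
m=p+1,\quad k=2m+1,\quad a=\frac1{\mu_m},\quad b=b_m=\frac{m+1}{2(m-1)},\quad c=\frac{m^2}{2(m-1)^2}>b .
$$
The function $Z$ is proportional to $t^m\big[\int_0^1(1-v)^p(1-tv)^pdv-m^{-2}\big]$, and $Z(1)=1$. Write $1-tv=(1-v)+(1-t)v$ and expand in powers of $1-t$. All coefficients are positive, and the first three give
\begin{equation}\label{Z}
Z(t)\ge t^m\Big(1+c(1-t)+c\,\frac{p-1}{2p-1}(1-t)^2\Big).
\end{equation}

For the Laplace law, $\mu_1=0$ and
$$
d_m:=m(\mu_m-\mu_{m-1})=m\int_{\mathbb R}F^{m-1}(1-F)\,dx=1+\frac{2^{1-m}}{m-1}.
$$
In particular $d_4=\frac{25}{24}$, $d_5=\frac{65}{64}$, $\mu_3=\frac98$, $\mu_4=\frac{133}{96}$ and $\mu_5=\frac{305}{192}$. Since $-u\psi'(u)=\max(1,u/(1-u))$, the function $-tM_p'(t)$ is nondecreasing and at least $1$. Its value at $t=1$ is $d_m$, by (\ref{M}) and $y_p'=y_{p-1}$. Integration gives
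\begin{equation}\label{Y}
t^m(1-a\ln t)\le Y(t)\le t^m(1-d_ma\ln t).
\end{equation}
We shall use $\int_0^1t^{2m}(1-x\ln t)^2dt=1/k+2x/k^2+2x^2/k^3$, and also
\begin{equation}\label{means}
\begin{gathered}
\int Y=\frac{\mu_{m+1}}{(m+1)\mu_m}=\frac1{m+1}+\frac{d_{m+1}a}{(m+1)^2},\\
\int Z=\frac{\langle\phi_{p+1,1},\phi_{p,1}\rangle}{\tau_p^2}=\frac1{m+1}+\frac b{(m+1)^2}.
\end{gathered}
\end{equation}
The expected maximum of $m$ uniform variables on $[-1,1]$ is $1/(2b_m)$. Integrating the first inequality of (\ref{comp}) for the uniform and Laplace laws therefore shows that $b_m\mu_m$ is nondecreasing for $m\ge3$. Since $d_m$ decreases and $d_5/\mu_5=\frac{39}{61}<\frac9{14}=\frac67b_5$,
\begin{equation}\label{67}
a<d_ma\le\tfrac67\,b,\qquad m\ge5 .
\end{equation}
For $m=4$ we have $d_4a=\frac{100}{133}<\frac{16}{21}=\frac67c<b$. Hence $d_ma\le\frac67c$ and $d_ma<b$ for all $m\ge4$.

\smallskip
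{\it Step 3: the first two inequalities of (\ref{goal}) for $m\ge4$.} Square (\ref{Z}), keep the powers of $1-t$ up to the second, and integrate:
$$
\|Z\|^2\ge\frac1k+\frac{2c}{k^2}\Big(1-\frac{2+k/(k-4)}{(k+1)(k+2)}\Big)+\frac{2c^2}{k(k+1)(k+2)}
\ge\frac1k+\frac{2b}{k^2}+\frac{2(6c/7)^2}{k^3}.
$$
In the last step we used $k\ge9$: the bracket is at least $1-m^{-2}=b/c$, and $k^2/((k+1)(k+2))\ge\frac{81}{110}>\frac{36}{49}$. With (\ref{Y}) this gives
$$
\|Z\|^2-\|Y\|^2\ge\frac{2(b-d_ma)}{k^2}>0 .
$$
On the other hand, (\ref{means}) gives
$$
\Big(\int Z\Big)^2-\Big(\int Y\Big)^2\le\frac{b-d_{m+1}a}{(m+1)^3}\cdot\frac{2m-1}{m-1}.
$$
So $V(Y)<V(Z)$ follows from
$$
\frac{b-d_ma}{b-d_{m+1}a}>\frac{k^2(2m-1)}{2(m-1)(m+1)^3}.
$$
For $m=4$ this reads $\frac{13}{16}>\frac{189}{250}$. For $m\ge5$, by (\ref{67}) the left side is at least $1-(d_m-1)a/(b-a)\ge1-\frac6{64}$. The right side is less than $\frac4{m+1}\cdot\frac{2m-1}{2m-2}\le\frac34$.

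\smallskip
{\it Step 4: the third inequality for $m\ge4$.} By (\ref{tau}),
$$
\frac{k}{(m+1)^2}\,\frac{\Sigma_p}{\tau_{p+1}^2}=1-\eta,\qquad \eta=\frac1{2m}\Big(1-\frac2{m(2m-1)}\Big).
$$
By (\ref{Y}) and (\ref{means}),
$$
\frac{k}{(m+1)^2}\,\frac{\|Y\|^2}{(\int Y)^2}\ge\Big(\frac{\mu_m+1/k}{\mu_{m+1}}\Big)^2\ge1-\delta,\qquad
\delta=\frac2{\mu_{m+1}}\Big(\frac{d_{m+1}}{m+1}-\frac1k\Big).
$$
We need $\delta<\eta$. For $m=4$ this is $\frac{106}{915}<\frac{13}{112}$. For $m\ge5$ we have $m2^m\ge(2m+1)(2m+3)$, which says that the bracket in $\delta$ is at most $1/(2m+3)$. Applying (\ref{67}) with $m+1$ in place of $m$, we get
$$
2m\delta\le\frac67\cdot\frac{2m+4}{2m+3}\le\frac{12}{13}<\frac{43}{45}\le2m\eta .
$$

\smallskip
{\it Step 5: the case $m=3$.} Here $Z=(20t^3-15t^4+3t^5)/8$, so
\begin{equation}\label{Z2}
\|Z_2\|^2=\frac{355}{1848}>0.192,\qquad V(Z_2)=\frac{355}{1848}-\frac{25}{256}>0.0944 .
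\end{equation}
With $q(x)=x^3(\frac{11}6-\ln x)/9$, we have $Y(x/2)=q(x)$ and $Y(1-x/2)=1-x+q(x)$ for $0<x\le1$. Hence $\int Y=\frac{133}{432}$ and
$$
\|Y\|^2=\frac16+\frac{137}{9\cdot1200}+\frac{6925}{81\cdot12348}=0.18627\ldots
$$
Thus $V(Y)<0.092$ and $\|Y\|^2/(\int Y)^2>1.96>\frac{88}{45}=\Sigma_2/\tau_3^2$. This proves (\ref{goal}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
(a) Let $p\ge2$. By (\ref{eff}) and (\ref{comp}), each of the ratios
$$
\frac{e(\omega_p^2)}{e(D_p)},\qquad\frac{e(\omega_p^1)}{e(\omega_p^2)},\qquad\frac{e(U_{p+1}^2)}{e(U_p^2)}
$$
attains its maximum over $\mathcal F$ at the Laplace law. By Lemma \ref{l2} all three are less than $1$ there.

For $p=1$ we have $e(\omega_1^1)=\frac{15}{16}e(D_1)$, since $\int Y_1=\frac12$. Also
$$
\frac{e(\omega_1^2)}{e(D_1)}=\frac{\kappa^4}{12}\Big(\frac14+2\int_0^{1/2}\big(\tfrac12-Y_1\big)^2dt\Big).
$$
Since $M_1$ is nonincreasing, $Y_1(t)\ge2t^2$ on $[0,\frac12]$. So this ratio is at most $23\kappa^4/720<1$. By Lemma \ref{l1}, on $[0,\frac12]$ the function $Y_1\le\frac12$ is largest for the Laplace law. The ratio is therefore smallest for that law, where by Theorem \ref{t2} it equals $0.942\ldots>\frac{15}{16}$.

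(b) We first show that $e(U_2^2)<e(D_2)$ for every $f$. Since $Y_2'=2Y_1$, the function $R(t)=Y_2(t)-t$ is symmetric about $\frac12$, so $V(Y_2)=\frac1{12}+V(R)$. On $[0,\frac12]$ we have $|R'|=1-2Y_1\le1-4t^2$. A variance is half the mean square of the difference of two independent values. Hence $V(R)$ is at most the variance of $t-4t^3/3$ for $t$ uniform on $[0,\frac12]$, which is $\frac{71}{6720}$. So $V(Y_2)<0.094<V(Z_2)$ by (\ref{Z2}), and (\ref{sp}) proves the claim.

In view of (a), only $D_0,\omega_0^2,U_0^2,U_1^2$ remain. Scale $f$ so that $\int y_0=\frac16$; then $\sigma^2e(D_1)=\frac13$. The uniform law precedes $f$, so by Lemma \ref{l1} the ratio $t(1-t)/y_0(t)$ is nondecreasing on $(0,\frac12]$. Its numerator and denominator have equal integrals there. It follows that $y_0(\frac12)\le\frac14$ and that $y_1\ge t^2/2-t^3/3$ on $[0,\frac12]$, whence $V(y_1)\le\frac{17}{5040}$. Inequality (\ref{cross}) with $\rho=y_0+t(1-t)$ gives $\|y_0\|^2\le\frac1{30}$. The four values of $\sigma^2e$ are thus at most
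$$
\frac14,\qquad\frac{\pi^2}{30},\qquad\frac{\pi^2}{45},\qquad\frac{17\pi^4}{5040},
$$
and each is less than $\frac13$.

(c) Since $y_1$ increases, so does $y_p/t^{p-1}$. Together with (\ref{M}) this gives $t^{p+1}\le Y_p\le t^{p-1}$. Hence $\int Y_p\sim1/p\sim\tau_{p+1}/\tau_p$ and $\|Y_p\|^2\sim V(Y_p)\sim1/(2p)$. By (\ref{tau}), (\ref{sp}), (\ref{Z}) and the value of $\int Z$, we have $s_p^2/\tau_p^2\sim1/(2p)$ for both quadratic tests. So all four efficiencies are equivalent to (\ref{max}). Finally, $\mu_m^2\le x^2+m\,{\mathbb E}_{H_0}X_1^2{\bf1}\{|X_1|>x\}$ for every $x>0$, so $\mu_m^2=o(m)$.
\end{proof}

\subsection{Examples}

Table 1 is computed from (\ref{max}). By (\ref{chain}), two consecutive rows enclose $e(\omega_p^2)$, so this efficiency can be estimated without solving a boundary value problem.

\begin{table}[ht]
\centering
\caption{Local Bahadur efficiency of $D_p$ and $\omega_{p-1}^1$ under skew alternatives.}
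\medskip
\begin{tabular}{|c|c|c|c|c|c|}\hline
$p$&Gauss&Logistic&Arcsine&Uniform&Laplace\\\hline
1&0.955&0.912&0.986&1&0.844\\
2&0.895&0.855&0.924&0.938&0.791\\
3&0.824&0.795&0.813&0.840&0.746\\
4&0.761&0.742&0.710&0.750&0.710\\
5&0.707&0.697&0.623&0.673&0.679\\\hline
\end{tabular}
\end{table}

Parts (a) and (b) of Theorem \ref{t3} need a restriction on the tails. For the unimodal mixture $(1-\varepsilon)\mathcal N(0,1)+\varepsilon\mathcal N(0,\varepsilon^{-4})$ and fixed $m\ge2$, we have $\mu_m\sim m/(\varepsilon\sqrt{2\pi})$ as $\varepsilon\to0$. Hence $e(D_p)/e(D_1)\to(2p+1)(p+1)^2/(12p^2)$. This limit exceeds $1$ for $p\ge3$ and is unbounded in $p$.

The theorem also applies to two basic location models. Under a normal or logistic shift, the score at $F(x)=u$ is the normal quantile function or $2u-1$, respectively. The proof of Theorem \ref{t1} gives (\ref{eff}) with $-\psi$ replaced by this score and $\sigma$ by its norm. The efficiencies are thus those of the skew normal and skew uniform models. So (\ref{chain}) and (\ref{chainU}) prove, for these two location families, the decrease that \cite{DN16} reports from the computations of \cite{Lachal}.

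\section{Conditions of local optimality}

A test is {\it locally optimal} for $f$ if $e(T,f)=1$. Call the seminorm $N$ {\it monotone} if $|y|\le|\tilde y|$ implies $N(y)\le N(\tilde y)$. Weighted $L^r$ norms, $1\le r\le\infty$, are examples. The four optimal cases in the next theorem already appear in \cite{DN03,DN16}. What we add is that there are no others, at any order.

\begin{theorem}\label{t4}
{\rm(a)} Let $N$ be monotone. If $p\ge2$, the test (\ref{stat}) is not locally optimal for any $f$. If $p=1$, it can be locally optimal only for a uniform density.

\noindent{\rm(b)} Among $D_p,\omega_p^1,\omega_p^2,U_p^2$, $p\ge0$, local optimality holds exactly for $\omega_0^1$ and $D_1$ with a uniform density, and for $\omega_0^2$ and $U_1^2$ with an arcsine density.

\noindent{\rm(c)} Let $\nu\approx2.383$ be the unique root in $(0,\pi)$ of $\nu(\tan\frac\nu2-\tanh\frac\nu2)=4$. Over all symmetric densities,
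$$
\max_fe(\omega_1^2,f)=(\kappa/\nu)^4\approx0.970 .
$$
The maximum is attained exactly when, for some $C>0$,
\begin{equation}\label{extr}
F^{-1}(u)=C\left(\frac{\sin(\nu(u-\frac12))}{\cos(\nu/2)}+\frac{\sinh(\nu(u-\frac12))}{\cosh(\nu/2)}\right).
\end{equation}
\end{theorem}

\begin{proof}
By Theorem \ref{t1}, densities with infinite variance play no role.

(a) By the Hahn--Banach and Riesz theorems there is a measure $w$ with $\int y_p\,dw=N(y_p)$ and $|\int y\,dw|\le N(y)$ for all continuous $y$. Since $N$ is monotone and $y_p\ge0$, the measure $|w|$ has the same properties. So we may take $w\ge0$. Then $\phi=\int\phi_{p,t}\,dw(t)$ is convex, $\|\phi\|\le s_p(N)$, and
$$
N(y_p)=\langle\phi,\psi\rangle\le s_p(N)\,\sigma .
$$
Equality forces $\psi$ to be a positive multiple of $\phi$. A convex antisymmetric function is affine, so $f$ is uniform. If $p\ge2$, then also $\phi'(1)=0$. This gives $\psi=0$, which is impossible.

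(b) For $p\ge1$, part (a) and Theorem \ref{t2} settle $D_p$ and $\omega_p^2$. Formula (\ref{max}) then settles $\omega_p^1$ for all $p\ge0$.

Suppose that $U_p^2$ is locally optimal and $p\ge2$. Then $\psi$ maximizes $V(J^{p+1}h)/\|h\|^2$ subject to $\int h=0$. Therefore
$$
s_p^2\,\psi(u)=\int_u^1\frac{(t-u)^p}{p!}\Big(y_p(t)-\int y_p\Big)dt+{\rm const}.
$$
Differentiating $p+2$ times gives $s_p^2|\psi^{(p+2)}|=y_{p-1}$. The left side is symmetric about $\frac12$, whereas $y_{p-1}(0)=0<y_{p-1}(1)$. This is a contradiction.

Next, $e(D_0)=({\mathbb E}_{H_0}|X_1|)^2/\sigma^2<1$. For $U_0^2$, equality in Wirtinger's inequality requires $\psi$ to be a linear combination of $\cos2\pi u$ and $\sin2\pi u$, and no nonzero such combination is monotone. Finally, expand $\psi=\sqrt2\sum a_j\cos\pi ju$. Here and below sums run over odd $j\ge1$. Then
$$
e(\omega_0^2)=\frac{\sum j^{-2}a_j^2}{\sum a_j^2},\qquad e(U_1^2)=\frac{\sum j^{-4}a_j^2}{\sum a_j^2}.
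$$
Each equals $1$ exactly when $\psi$ is proportional to $\cos\pi u$, that is, for an arcsine law.

(c) In the same notation,
$$
\|y_1\|^2=\sum\frac{a_j^2}{(\pi j)^4}+2\Big(\sum\frac{a_j}{(\pi j)^2}\Big)^2 .
$$
The partial fraction expansions of $\tan$ and $\tanh$ give
$$
2\sum\frac{x^4}{(\pi j)^4-x^4}=\frac x4\Big(\tan\frac x2-\tanh\frac x2\Big),\qquad0<x<\pi .
$$
The left side increases from $0$ to $\infty$, so it equals $1$ at a unique point $x=\nu$. By the Cauchy--Schwarz inequality,
$$
2\Big(\sum\frac{a_j}{(\pi j)^2}\Big)^2\le\sum a_j^2\Big(\frac1{\nu^4}-\frac1{(\pi j)^4}\Big).
$$
Hence $\|y_1\|^2\le\sigma^2/\nu^4$, with equality exactly when $a_j$ is proportional to
$$
\frac{2(\pi j)^2}{(\pi j)^4-\nu^4}=\frac1{(\pi j)^2-\nu^2}+\frac1{(\pi j)^2+\nu^2}.
$$
Two integrations by parts show that these are, up to a common factor, the cosine coefficients of (\ref{extr}). Since $\nu<\pi$, the function (\ref{extr}) has a positive derivative on $[0,1]$. It is therefore the quantile function of a symmetric density.
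\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ABL} S. Alvarez-Andrade, S. Bouzebda, A. Lachal, Strong approximations for the $p$-fold integrated empirical process with applications to statistical tests, arXiv:1611.04513.
\bibitem{Azz} A. Azzalini, A class of distributions which includes the normal ones, Scand. J. Statist. 12 (1985) 171--178.
\bibitem{Bah} R.R. Bahadur, Some Limit Theorems in Statistics, SIAM, Philadelphia, 1971.
\bibitem{DN03} A. Durio, Ya.Yu. Nikitin, Local Bahadur efficiency of some goodness-of-fit tests under skew alternatives, J. Statist. Plann. Inference 115 (2003) 171--179.
\bibitem{DN16} A. Durio, Ya.Yu. Nikitin, Local efficiency of integrated goodness-of-fit tests under skew alternatives, arXiv:1605.07385 (2016).
\bibitem{GOR} P. Groeneboom, J. Oosterhoff, F.H. Ruymgaart, Large deviation theorems for empirical probability measures, Ann. Probab. 7 (1979) 553--586.
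\bibitem{HD} H.O. Hartley, H.A. David, Universal bounds for mean range and extreme observation, Ann. Math. Statist. 25 (1954) 85--99.
\bibitem{HN00} N. Henze, Ya.Yu. Nikitin, A new approach to goodness-of-fit testing based on the integrated empirical process, J. Nonparametr. Statist. 12 (2000) 391--416.
\bibitem{HN02} N. Henze, Ya.Yu. Nikitin, Watson-type goodness-of-fit tests based on the integrated empirical process, Math. Methods Statist. 11 (2002) 183--202.
\bibitem{HK} H.-K. Hwang, S. Kuriki, Integrated empirical measures and generalizations of classical goodness-of-fit statistics, arXiv:2404.06040.
\bibitem{Kar} S. Karlin, Total Positivity, Vol. I, Stanford University Press, 1968.
\bibitem{Lachal} A. Lachal, Study of some new integrated statistics: computation of Bahadur efficiency, relation with non-standard boundary value problems, Math. Methods Statist. 10 (2001) 73--104.
\bibitem{Loh} W.-Y. Loh, Bounds on AREs for restricted classes of distributions defined via tail-orderings, Ann. Statist. 12 (1984) 685--701.
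\bibitem{Nik} Ya.Yu. Nikitin, Asymptotic Efficiency of Nonparametric Tests, Cambridge University Press, 1995.
\bibitem{Zwet} W.R. van Zwet, Convex Transformations of Random Variables, Mathematisch Centrum, Amsterdam, 1964.
\end{thebibliography}

\end{document}
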